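# Self-Correcting SDE-Based Formulations: Solving Linear PDEs by Low-Noise Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning the solution of a linear Kolmogorov PDE would be an ordinary regression problem if its values were available. Labels of accuracy $\varepsilon$ obtained from the Feynman–Kac formula or from Euler-discretized BSDEs generally cost order $\varepsilon^{-2}$. We show that any bounded measurable approximation of the solution can be turned into labels whose mean squared error is an arbitrarily small fraction of its own, plus $\varepsilon^2$. Only point evaluations are used.

The cost per label is polynomial in the dimension. Up to logarithms, it is $\varepsilon^{-4/3}$ for Lipschitz, uniformly elliptic coefficients and independent of $\varepsilon$ for heat and Black–Scholes equations. For smooth data it is $\varepsilon^{-o(1)}$. We prove that the exponent $4/3$ is optimal among all algorithms, as is $4/(r+2)$ for $C^r$ coefficients. Consequently, solving the PDE reduces to low-noise regression over an arbitrary function class.

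## 1. Introduction

In this paper we determine the cost of training a solver for a high-dimensional Kolmogorov equation as if exact values of the solution were available.

The ideal objective is the mean squared distance between a model $u$ and the unknown solution $V$. The method of Beck et al. (2021) replaces $V$ by Feynman–Kac samples, whose noise remains of order one throughout training. Richter & Berner (2022) subtract a stochastic integral built from $u$. They prove that the resulting BSDE loss is *robust*: its estimator and gradient have zero variance at $u=V$.

This leaves two difficulties. First, their variance bound near the solution (Proposition 2.7) requires $\nabla_xu$ to be close to $\nabla_xV$. Their detached loss, which follows the gradient of the ideal objective, does not enforce this. Second, discretization destroys the zero-variance property. For Brownian motion on $[0,1]$ and terminal condition $\|x\|^2$, one path with $J$ Euler steps has label error
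$$\sum_{j=1}^J\big(\|\Delta W_j\|^2-d/J\big)$$
even at $u=V$. An average over $K$ paths has variance $2d/(KJ)$, which is the Monte Carlo rate in the total work.

Our contributions are the following:

- We construct a fully discrete, derivative-free estimator whose error is controlled by the mean squared error of $u$ alone (Theorem 2.3).
- We transfer low-noise regression guarantees to the PDE, with logarithmically many calls to the regression algorithm (Theorem 2.6). For linear models we also analyze training by SGD.
- We prove matching lower bounds, both per label and for the whole training problem (Theorem 2.8).

The table gives the number of function evaluations for root mean squared error $\varepsilon$, up to logarithms. The last column assumes that the class can approximate $V$ to that accuracy.

| Setting | Per label | Learning in a norm-bounded class |
|---|---|---|
| Feynman–Kac benchmark | $\varepsilon^{-2}$ | $\varepsilon^{-4}$ |
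| Lipschitz, elliptic (optimal) | $\varepsilon^{-4/3}$ | $\varepsilon^{-10/3}$ |
| $C^r$, elliptic (optimal) | $\varepsilon^{-4/(r+2)-o(1)}$ | $\varepsilon^{-2-4/(r+2)-o(1)}$ |
| Smooth data, possibly degenerate | $\varepsilon^{-o(1)}$ | $\varepsilon^{-2-o(1)}$ |
| Constant coefficients, elliptic | $1$ | $\varepsilon^{-2}$ |

The constants are polynomial in $d$, except in the $C^r$ row, where we do not track the dimension.

### 1.1. Related Work

Reusing the current approximation as a control variate is the idea of the sequential method of Gobet & Maire (2005), continued by Billaud-Friess et al. (2019). Its geometric convergence rests on properties of a linear approximation operator. Belomestny et al. (2018) reach complexities below $\varepsilon^{-2}$ with piecewise polynomial control variates, at a cost exponential in the dimension.

The closest result for general surrogates is the defect correction of Fan et al. (2025). It assumes uniform bounds on the PDE residual and on the $W^{1,\infty}$ error of the surrogate. Regression supplies neither, so that guarantee cannot be iterated. We need only the $L^2$ error.

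For the Feynman–Kac loss, Berner et al. (2020) and Cîmpean et al. (2025) obtain a statistical contribution of order $K^{-1/2}$ to the mean squared error from $K$ samples. Low-noise regression permits the rate $K^{-1}$ (Srebro et al., 2010).

Our construction borrows several ideas. Extrapolation along a random line and the term *self-correction* come from program checking (Lipton, 1991; Blum et al., 1993). He et al. (2023) use Gaussian smoothing to avoid derivatives in PDE solvers. Multilevel Monte Carlo is due to Heinrich (2001) and Giles (2008). The lower bound adapts the bump construction of Bakhvalov (1959).

### 1.2. Notation

We take the terminal time to be $1$ and write $z=(x,t)\in\mathcal Z:=\mathbb R^d\times[0,1)$. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The parabolic length of $w=(w_x,w_t)$ is $|w|=\|w_x\|+|w_t|^{1/2}$. Unless stated otherwise, $C$ denotes a universal constant. *Cost* counts function evaluations, elementary real operations, and draws of uniform or standard normal variables.

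## 2. Self-Correcting Formulations of Linear PDEs

Consider
$$\mathcal DV:=\partial_tV+b\cdot\nabla_xV+\tfrac12\operatorname{Tr}(\sigma\sigma^\top D_x^2V)=0,\qquad V(\cdot,1)=g.$$
We work with the Feynman–Kac solution $V(x,t)=\mathbb E[g(X_1)\mid X_t=x]$, where $\mathrm dX=b\,\mathrm dt+\sigma\,\mathrm dW$. For a given distribution $\mu_0$ on $\mathcal Z$, the aim is to minimize
$$\mathcal L_{\rm Eval}(u):=\int|u-V|^2\,\mathrm d\mu_0 .$$
The following holds throughout.

**Assumption 1.** There is $c\ge1$ such that $\|b\|\le c$, $\|\sigma\|_F\le c$, and
$$\|b(z)-b(z')\|+\|\sigma(z)-\sigma(z')\|_F\le c|z-z'|.$$
Moreover, $|g|\le1$ and $g$ is $c$-Lipschitz.

We call the equation *elliptic* if also $\sigma\sigma^\top\ge c^{-1}\mathrm{Id}$. The cost of a label depends on the interior regularity of $V$, which may deteriorate near the terminal time.

**Definition 2.1 (Regularity).** Let $s>2$ and $B\ge1$. The solution is *$(s,B)$-regular* if $V\in C^{2,1}(\mathcal Z)$, $\mathcal DV=0$, and for every $z=(x,t)\in\mathcal Z$ there is a polynomial $P_z$ of degree at most $s$ such that
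$$|V(z')-P_z(z')|\le\Big(\frac{B|z'-z|}{\sqrt{1-t}}\Big)^s\qquad\text{for }x'\in\mathbb R^d,\quad t\le t'\le\frac{1+t}2. \tag{1}$$

**Proposition 2.2 (Regular solutions).**

1. If the equation is elliptic with constant coefficients, then $V$ is $(s,2\sqrt{c^3s})$-regular for every even $s\ge4$.
2. If it is elliptic, then $V$ is $(s,C(cd)^C/(3-s))$-regular for every $s\in(2,3)$.
3. If it is elliptic with time-independent coefficients that have bounded derivatives up to order $r$, then for every $s\in(2,r+2)$ the solution is $(s,B)$-regular for some $B$.
4. Let $s\ge4$ be even and let $b,\sigma$ be time-independent. Suppose the derivatives of $b,\sigma,g$ of orders $1,\dots,s+1$ are bounded by $c_0$ as multilinear maps, with the Frobenius norm on the values of $\sigma$. Then $V$ is $(s,C(s,c_0)\,c)$-regular.

*Proof.* See Appendix C. ∎

### 2.1. Labels and Robustness

Our main result requires no regularity of $u$.

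**Theorem 2.3 (Self-correction).** Let $V$ be $(s,B)$-regular and let $\varepsilon,\eta\in(0,1)$. There are a Markov kernel $\mathsf K$ on $\mathcal Z$ and a randomized estimator $Y_u(z)\in[-1,1]$ such that, for every measurable $u\colon\mathcal Z\to[-1,1]$ and every $z\in\mathcal Z$,
$$\mathbb E|Y_u(z)-V(z)|^2\le\eta^2\int|u-V|^2\,\mathrm d\mathsf K(z,\cdot)+\varepsilon^2. \tag{2}$$
The estimator uses only values of $u,b,\sigma,g$. Computing it, or sampling from $\mathsf K(z,\cdot)$, costs at most
$$C\Lambda^CB^4\varepsilon^{-4/s},\qquad \Lambda:=d+c+s+\eta^{-1}+\log(B/\varepsilon). \tag{3}$$

*Proof.* See Appendix B. ∎

For elliptic equations, take $s=3-1/(2+\log(1/\varepsilon))$. The cost is then
$$\varepsilon^{-4/3}\operatorname{poly}\big(d,c,\eta^{-1},\log(1/\varepsilon)\big).$$
If the coefficients are also constant, an even $s$ of order $4+\log(1/\varepsilon)$ removes the factor $\varepsilon^{-4/3}$.

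To iterate (2), both sides must refer to the same measure. From now on, apply the theorem with $\eta/\sqrt2$ in place of $\eta$ and define
$$\mu:=\sum_{k\ge0}2^{-k-1}\mu_0\mathsf K^k,\qquad \mathcal L_\mu(u):=\int|u-V|^2\,\mathrm d\mu.$$
A sample $Z\sim\mu$ requires one application of $\mathsf K$ on average. Since $\mu_0\le2\mu$ and $\mu\mathsf K\le2\mu$,
$$\mathcal L_{\rm Eval}\le2\mathcal L_\mu,\qquad \mathbb E|Y_u(Z)-V(Z)|^2\le\eta^2\mathcal L_\mu(u)+\varepsilon^2. \tag{4}$$

**Corollary 2.4 (Robustness in mean square).** The computable loss $\mathcal L_{\rm SC}(u):=\mathbb E|Y_u(Z)-u(Z)|^2$ satisfies
$$\big|\mathcal L_{\rm SC}(u)^{1/2}-\mathcal L_\mu(u)^{1/2}\big|\le\eta\,\mathcal L_\mu(u)^{1/2}+\varepsilon.$$
With the labels detached, its gradient estimator in a bounded direction $\phi$, based on $K$ samples, has variance at most $16\|\phi\|_\infty^2(\mathcal L_\mu(u)+\varepsilon^2)/K$.

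*Proof.* The first claim follows from (4) and the triangle inequality. One gradient sample is $2(u-Y_u)(Z)\phi(Z)$, and (4) gives $\mathcal L_{\rm SC}\le4\mathcal L_\mu+2\varepsilon^2$. ∎

**Remark 2.5.** The measure $\mu$ depends on $\varepsilon$ and $\eta$ but not on $u$. It adds to $\mu_0$ the neighborhoods of simulated paths, including times close to $1$. Some enlargement is needed. If $\mu_0$ is a point mass, a constant represents $V$ exactly in $L^2(\mu_0)$, and finding that constant is a general integration problem.

### 2.2. Algorithmic Details

The label has the form "terminal value minus stochastic integral". We recover the integral from Itô's formula instead of approximating it by a sum over Brownian increments. The parameters are specified in Appendix B.

Starting from $z=(x,t)$, divide time into slabs $[t_k,t_{k+1}]$, where
$$1-t_k=(1-\beta)^k(1-t),\qquad 0\le k\le k_*.$$
Rescale each slab parabolically to $[0,1]$. The next three steps use these rescaled coordinates.

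**Random extrapolation.** Let $\nu_0<\dots<\nu_n$ be the zeros of the Chebyshev polynomial of degree $n+1$, mapped to $(0,1)$. For $k=0,1,2$, define weights $\alpha_{m,k}$ by
$$\sum_m\alpha_{m,k}\,p(\nu_m)=p^{(k)}(0)\qquad\text{for all polynomials }p\text{ of degree at most }n.$$
Draw $G=(h\Xi,h^2U)$, where $\Xi\sim\mathcal N(0,\mathrm{Id})$ and, independently, $U$ is the mean of $n+2$ independent uniform variables on $[0,1]$. Set
$$\Pi u(z):=\sum_m\alpha_{m,0}\,u(z+\nu_mG).$$

**Residual.** Let $w_0=\kappa^2(b(z),1)$ and $w_i=(\kappa\sigma_i(z),0)$, where $\sigma_i$ is the $i$-th column of $\sigma$. Define
$$\mathcal D^\kappa\varphi(z):=\kappa^{-2}\sum_m\Big[\alpha_{m,1}\varphi(z+\nu_mw_0)+\frac{\alpha_{m,2}}2\sum_{i=1}^d\varphi(z+\nu_mw_i)\Big]$$
and $\mathcal Ru(z):=\mathcal D^\kappa(\Pi u)(z)$. The same $G$ is used at all points of one stencil. Separate calls to $\Pi$ and $\mathcal R$ use independent copies.

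**Stochastic integral.** Let $Z^j_t=(X_t^j,t)$ be the continuous Euler–Maruyama scheme with step $2^{-j}$, started at the initial point $z$ of the slab. Let $\widehat I_j$ be the mean of $\mathcal Ru(Z_t^j)$ over $2^j$ independent uniform times, and put $\widehat I_{-1}=0$. Define
$$\widehat I:=\sum_{j=0}^J\big(\text{mean of }2^{J-j}\text{ copies of }\widehat I_j-\widehat I_{j-1}\big).$$
All copies are independent, and the two terms of a difference share a Brownian motion. Draw an independent copy $Z'$ of $Z_1^J$, which starts the next slab, and set
$$\widehat S:=\Pi u(Z')-\Pi u(z)-\widehat I.$$

If $x_*$ is the position after the last slab, in the original coordinates, put
$$Y^\circ:=g(x_*)-\sum_{k<k_*}\widehat S_k. \tag{5}$$
The label $Y_u(z)$ is the mean of $\lceil\zeta^{-2}\rceil$ independent copies of $Y^\circ$, clipped to $[-1,1]$.

The exponent in (3) arises as follows. Extrapolation at scale $h\approx\varepsilon^{1/s}$ changes $V$ by only $\varepsilon$, and on average it makes $u$ smooth at that scale. An error of size $\delta\ge\varepsilon$ then produces residuals of size $\delta h^{-2}$. Averaging $h^{-4}$ of them returns to the scale $\delta$.

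### 2.3. Reduction to Regression

Let $\mathcal U$ be a function class and $A\ge1$. Call a regression algorithm *$(A,K,\varepsilon)$-accurate* if, given $K$ independent samples from any distribution of $(Z,Y)$ on $\mathcal Z\times[-1,1]$, it returns a $[-1,1]$-valued function $\widehat u$ with
$$\mathbb E|\widehat u(Z)-Y|^2\le A\inf_{u\in\mathcal U}\mathbb E|u(Z)-Y|^2+\varepsilon^2 .$$

**Theorem 2.6 (Solving by regression).** Let $V$ be $(s,B)$-regular and let $\eta^2=1/(12A)$. Start from $u_0=0$, and obtain $u_{m+1}$ by running an $(A,K,\varepsilon)$-accurate algorithm on fresh samples $(Z,Y_{u_m}(Z))$ with $Z\sim\mu$. After $M=\lceil2\log_2(1/\varepsilon)\rceil$ rounds,
$$\mathbb E\,\mathcal L_{\rm Eval}(u_M)\le34A\Big(\inf_{u\in\mathcal U}\mathcal L_\mu(u)+\varepsilon^2\Big).$$
The expected cost of generating all the data is at most $CMK$ times (3).

*Proof.* See Appendix B. ∎

For example, let $\mathcal U$ consist of $[-1,1]$-valued functions with worst-case Rademacher complexity at most $R/\sqrt K$, where $R\ge1$. This covers norm-bounded deep ReLU networks with inputs projected to a ball and clipped outputs (Golowich et al., 2018). By Srebro et al. (2010, Theorem 1), with probability at least $1-\delta$ the empirical risk minimizer has risk at most twice the optimal risk plus
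$$C\big(R^2\log^3K+\log(1/\delta)\big)/K.$$
Up to logarithms, it is therefore $(2,K,\varepsilon)$-accurate with $K=R^2\varepsilon^{-2}$. This gives the last column of the table.

That count excludes the optimization inside the regression algorithm. For linear models, including random feature networks, the optimization can be included.

**Proposition 2.7 (SGD).** Let $V$ be $(s,B)$-regular, let $\eta^2=1/20$, and let $u_\theta=\theta\cdot\Phi$ with $\|\Phi\|\le1$. Starting from $\theta^{(0)}=0$, iterate
$$\theta^{(m+1)}=\theta^{(m)}-\tfrac12\big(u_{\theta^{(m)}}(Z_m)-Y_m\big)\Phi(Z_m),$$
where $Z_m\sim\mu$ is a fresh sample and $Y_m$ is its label, computed from the clipped function $u_{\theta^{(m)}}$. Let $\|\theta^*\|\le R$ with $R\ge2$, and put $\varepsilon_*^2=\varepsilon^2+\mathcal L_\mu(u_{\theta^*})$.

1. The mean $\bar\theta$ of $\theta^{(0)},\dots,\theta^{(M-1)}$ satisfies $\mathbb E\,\mathcal L_{\rm Eval}(u_{\bar\theta})\le40(R^2/M+\varepsilon_*^2)$.
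2. Suppose $\int\Phi\Phi^\top\mathrm d\mu_0\ge\lambda\,\mathrm{Id}$ with $\lambda>0$, and $M\ge64\lambda^{-1}\log(R/\varepsilon)$. Then the mean $\bar\theta$ of $\theta^{(M)},\dots,\theta^{(2M-1)}$ satisfies $\mathbb E\,\mathcal L_{\rm Eval}(u_{\bar\theta})\le C\varepsilon_*^2$.

*Proof.* See Appendix B. ∎

### 2.4. Optimality

**Theorem 2.8 (Lower bound).** Let $d=6$, $\sigma=\mathrm{Id}$ and $g(x)=\sin x_6$. Fix an integer $r\ge1$ and $A\ge1$. There is $c_1=c_1(r,A)>0$ such that the following holds for all sufficiently small $\varepsilon$ and all integers $1\le p\le c_1\varepsilon^{-2}$.

There exist a distribution $\mu_0$, features $\Phi\colon\mathcal Z\to\mathbb R^{p+1}$ with $\|\Phi\|\le1$, and a finite family $\mathcal B$ of time-independent drifts, whose derivatives of orders $0,\dots,r$ are bounded by $1$, with these properties:

1. For every $b\in\mathcal B$ there is $\theta$ with $\|\theta\|\le2$ and $\sup|V-\theta\cdot\Phi|\le\varepsilon$. Moreover, the first feature satisfies $\sup|V-\Phi_0|\le\varepsilon/c_1$.
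2. Suppose a randomized algorithm knows everything except $b$ and achieves $\mathbb E\,\mathcal L_{\rm Eval}(\widehat u)\le A^2\varepsilon^2$ for every $b\in\mathcal B$. Then, for some $b\in\mathcal B$, its expected number of evaluations of $b$ is at least
$$c_1\,p\,\varepsilon^{-4/(r+2)}/\log(1/\varepsilon).$$

*Proof.* See Appendix D. ∎

For $p=1$ and $A=2$, the label $Y_{\Phi_0}$ with $\eta\le c_1$ is such an algorithm. For $p$ of order $\varepsilon^{-2}$ and $A=11$, so is SGD with $M=\lceil4\varepsilon^{-2}\rceil$. By Proposition 2.2, the optimal exponents are therefore $4/(r+2)$ per label and $2+4/(r+2)$ for training. For $r=1$ the upper and lower bounds agree up to logarithms.

## 3. Examples

We revisit the three types of equations considered by Richter & Berner (2022).

### 3.1. Heat Equation

Let $b=0$ and $\sigma=\mathrm{Id}$, and let $g$ be any $1$-Lipschitz function with $|g|\le1$. Then $c=\sqrt d$ is admissible and a label costs $\operatorname{poly}(d,\log(1/\varepsilon))$. By Proposition 2.7, a linear model reaches error $C\varepsilon_*^2$ after $\lambda^{-1}\operatorname{poly}(d,\log(R/\varepsilon))$ model evaluations in expectation.

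### 3.2. Black–Scholes Model with Correlated Noise

In logarithmic prices the coefficients are constant. After division by the strike and a translation, the rainbow put becomes
$$g(x)=\max\{0,\,1-\exp(\min_ix_i)\},$$
which is bounded by $1$ and $1$-Lipschitz. For the volatilities and correlations of Richter & Berner (2022), the equation is elliptic with $c=O(\sqrt d)$. A label again costs $\operatorname{poly}(d,\log(1/\varepsilon))$, although neither the payoff nor the network needs to be differentiable.

### 3.3. Hamilton–Jacobi–Bellman Equation

Without running costs, the Hopf–Cole transformation of a quadratic HJB equation gives a Kolmogorov equation. Take $\sigma=\mathrm{Id}$, a Gaussian terminal condition, and $b_i(x)=\psi(x_i)$, where $\psi$ is a double-well force smoothly cut off outside an interval. Part 4 of Proposition 2.2 applies with $c_0$ independent of $d$. For every $\gamma>0$, a label for the transformed solution costs at most $C_\gamma d^C\varepsilon^{-\gamma}$, where the power of $d$ does not depend on $\gamma$.

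## 4. Conclusion

An approximation of a Kolmogorov solution that is accurate only in mean square already suffices to produce better labels, at a cost below the Monte Carlo rate. Robustness can thus be obtained after discretization and without control of gradients. We have determined its optimal cost exponent in terms of the smoothness of the coefficients.

These are complexity results. The polynomial factors are large, and we have not tested the estimator numerically. The reduction also presupposes a class that approximates $V$ and an algorithm that can fit it. Practical versions, boundary value problems and nonlinear equations remain open.

## A. Notation

For random variables, $\|\cdot\|_q$ is the $L^q$ norm. In Appendix B, $X\lesssim Y$ means $X\le C(\Lambda+\log(1/\zeta))^CY$. In Appendix C it means $X\le C(cd)^CY$.

We use the following dimension-free consequence of Burkholder (1988): for $q\ge2$ and $t\le1$,
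$$\Big\|\int_0^tH_v\,\mathrm dW_v\Big\|_q\le q\sup_{v\le t}\big\|\,\|H_v\|_F\big\|_q. \tag{6}$$

## B. Proofs of the Upper Bounds

The parameter $\zeta\in(0,1)$ is chosen at the end of the proof of Theorem 2.3. Put $\omega=\varepsilon/2$ and
$$h=\frac{\omega^{1/s}}{B(\sqrt{d+2s}+3c)},\qquad q=4+\log\frac1\omega,\qquad\beta=\frac1{4c^2(1+q)^2},\qquad k_*=\Big\lceil\frac2\beta\log\frac{2c^2}\omega\Big\rceil,$$
$$J=\Big\lceil\log_2\frac1{h^4\zeta^2}\Big\rceil,\qquad n=\Big\lceil s+\log_2\frac1{\zeta\omega h^2}\Big\rceil,\qquad\kappa=\frac{\nu_0h}{3c(n+2)}.$$

The Chebyshev nodes satisfy $\nu_0\ge1/(4(n+1)^2)$, and their Lagrange polynomials are bounded by $2$ on $[0,1]$. Markov's polynomial inequality gives $|\alpha_{m,k}|\le2(2n^2)^k$. Hence
$$q,\ k_*,\ J,\ n,\ 1/\nu_0,\ h/\kappa,\ |\alpha_{m,k}|\ \lesssim1.$$

On a slab of length $\ell$, rescale time by $\ell$ and space by $\sqrt\ell$. The coefficients become $\sqrt\ell\,b$ and $\sigma$. They are bounded by $c$ and have Lipschitz constant at most $c\sqrt\beta=1/(2+2q)$. Every original time $t$ in the slab satisfies $1-t\ge\ell$, so (1) yields
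$$|V-P_z|(z+w)\le(B|w|)^s\qquad\text{for }z\in\mathbb R^d\times[0,1],\quad0\le w_t\le\tfrac12. \tag{7}$$
The next two lemmas use these coordinates. We extend $u$ by zero outside its domain.

Let $\mathsf J(z,\cdot)$ be the law of a point chosen uniformly from the $(n+1)+(d+1)(n+1)^2$ points at which $\Pi u(z)$ and $\mathcal Ru(z)$ evaluate $u$. Define
$$\mathcal E(z)^2:=\omega^2+\int|u-V|^2\,\mathrm d\mathsf J(z,\cdot),\qquad \bar u:=\mathbb E\,\Pi u,\qquad e:=\bar u-V.$$
Note that $\omega\le\mathcal E\le3$.

**Lemma B.1 (Local estimates).** For $z\in\mathbb R^d\times[0,1]$:

1. $\|\Pi u(z)-V(z)\|_2\lesssim\mathcal E(z)$ and $\|\mathcal Ru(z)\|_2\lesssim h^{-2}\mathcal E(z)$.
2. $|e(z)|+\|\nabla_xe(z)\|+\|D_x^2e(z)\|_F\lesssim h^{-2}\mathcal E(z)$.
3. $|\mathbb E\,\mathcal Ru(z)-\mathcal De(z)|\lesssim\zeta\omega$.

*Proof.* Every evaluation point $z+w$ satisfies $0\le w_t\le2h^2\le\frac12$ and $|w|\le h(\|\Xi\|+3c)$. Since $\mathbb E\|\Xi\|^{2s}\le(d+2s)^s$, inequality (7) gives $\mathbb E|V-P_z|^2(z+w)\le\omega^2$. Thus $u_z:=u-P_z$ satisfies
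$$\|u_z(z+w)\|_2\lesssim\mathcal E(z) \tag{8}$$
at each evaluation point.

For every realization of $G$ we have $\Pi P_z=P_z$ and $\mathcal D^\kappa P_z(z)=\mathcal DP_z(z)$. Since $s>2$, the functions $P_z$ and $V$ have the same value, gradient, Hessian and time derivative at $z$. In particular $\mathcal DP_z(z)=0$. It follows that
$$\Pi u(z)-V(z)=\Pi u_z(z),\qquad\mathcal Ru(z)=\mathcal Ru_z(z),$$
and (8) proves part 1.

The spatial derivatives of $e$ at $z$, up to order two, are those of $\bar u-P_z=\mathbb E\,\Pi u_z$. Differentiating the Gaussian density shows that the gradient and Hessian of $\mathbb E\,u_z(\cdot+\nu_mG)$ at $z$ are
$$\frac{\mathbb E[u_z(z+\nu_mG)\,\Xi]}{\nu_mh}\qquad\text{and}\qquad\frac{\mathbb E[u_z(z+\nu_mG)(\Xi\Xi^\top-\mathrm{Id})]}{\nu_m^2h^2}.$$
Cauchy–Schwarz and (8) prove part 2.

For part 3, fix a stencil direction $w=w_i$, so that $\|w_x\|\le c\kappa$ and $w_t\le\kappa^2$. Consider $\mathbb E\,u(\cdot+\nu_mG)$. Taking $k$ spatial derivatives along $w_x$ multiplies its supremum bound by at most $(\sqrt k\,c\kappa/(\nu_0h))^k$. Each of up to $n+1$ time derivatives can be placed on a different uniform density, and contributes at most $2(n+2)/(\nu_0h^2)$. By the binomial formula, the derivative of order $n+1$ along $w$ is bounded by
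$$\Big(\frac{\sqrt{n+1}\,c\kappa}{\nu_0h}+\frac{2(n+2)\kappa^2}{\nu_0h^2}\Big)^{n+1}\le1.$$
Hence $\nu\mapsto\bar u(z+\nu w)$ differs on $[0,1]$ from its Taylor polynomial of degree $n$ by at most $2/n!$. The stencil is exact on that polynomial, so
$$|\mathcal D^\kappa\bar u(z)-\mathcal D\bar u(z)|\lesssim h^{-2}2^{-n}\le\zeta\omega.$$
Finally, $\mathbb E\,\mathcal Ru=\mathcal D^\kappa\bar u$ and $\mathcal D\bar u=\mathcal De$. ∎

Fix the initial point $z$ of a slab. Let $\mathsf M(z,\cdot)$ be the uniform mixture of the laws of
$$z,\qquad Z_t^j\quad(0\le j\le J),\qquad(1-v)Z_t^j+vZ_t^{j-1}\quad(1\le j\le J). \tag{9}$$
Here $v$ is uniform on $[0,1]$, and $t$ is either equal to $1$ or uniform on $[0,1]$. These variables are independent of each other and of $W$. There are $4J+3$ such laws. Put $\delta^2:=\int\mathcal E^2\,\mathrm d\mathsf M(z,\cdot)$.

**Lemma B.2 (One slab).** The error $\chi:=\widehat S-(V(Z')-V(z))$ satisfies
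$$|\mathbb E\chi|\lesssim\zeta\delta,\qquad\|\chi\|_2\lesssim\delta.$$

*Proof.* **Step 1: weighted bounds.** Let $\widetilde Z$ be one of the points in (9), and put $m^2=\mathbb E\,\mathcal E(\widetilde Z)^2$. Then $\omega\le m\lesssim\delta$. If $\Gamma$ is any random variable with $\|\Gamma\|_q\lesssim1$, Hölder's inequality and $\mathcal E\le3$ give
$$\mathbb E[\Gamma^2\mathcal E(\widetilde Z)^2]\le\|\Gamma\|_q^2\,(3/m)^{4/q}m^2\lesssim\delta^2. \tag{10}$$
The last step uses $q\ge4+\log(1/m)$.

**Step 2: Euler errors.** Let $\underline Z_t^j$ be the value of $Z^j$ at the last grid time before $t$. By (6), the $L^q$ norm of $|Z_t^j-\underline Z_t^j|$ is at most $Cqc\,2^{-j/2}$. The finite quantity $D_j=\sup_t\|X_t^j-X_t^{j-1}\|_q$ satisfies, again by (6),
$$D_j\le\frac{1+q}{2+2q}\big(D_j+Cqc\,2^{-j/2}\big).$$
Consequently, uniformly in $t$, the three quantities
$$|Z_t^j-\underline Z_t^j|,\qquad|Z_t^j-Z_t^{j-1}|,\qquad|\underline Z_t^j-\underline Z_t^{j-1}| \tag{11}$$
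have $L^q$ norm $\lesssim2^{-j/2}$.

**Step 3: level differences.** Put $I_j=\int_0^1\mathcal De(Z_t^j)\,\mathrm dt$ and $I_{-1}=0$. Itô's formula gives
$$e(Z_1^j)-e(z)=I_j+F_j+S_j, \tag{12}$$
where $S_j=\int_0^1\nabla_xe(Z_t^j)^\top\sigma(\underline Z_t^j)\,\mathrm dW_t$ and
$$F_j=\int_0^1\Big[\big(b(\underline Z_t^j)-b(Z_t^j)\big)\cdot\nabla_xe(Z_t^j)+\tfrac12\operatorname{Tr}\Big(\big(\sigma\sigma^\top(\underline Z_t^j)-\sigma\sigma^\top(Z_t^j)\big)D_x^2e(Z_t^j)\Big)\Big]\mathrm dt.$$
The integrand of $S_j$ is bounded, so $\mathbb ES_j=0$.

Write $\delta_j=h^{-2}2^{-j/2}\delta$. Part 2 of Lemma B.1, together with (10) and (11), gives $\|F_j\|_2\lesssim\delta_j$. For $j\ge1$, integrating $\nabla_xe$ along the segment between the endpoints gives in the same way
$$\|e(Z_1^j)-e(Z_1^{j-1})\|_2\lesssim\delta_j.$$
The integrand of $S_j-S_{j-1}$ has norm at most
$$c\,|Z_t^j-Z_t^{j-1}|\int_0^1\big\|D_x^2e\big((1-v)Z_t^j+vZ_t^{j-1}\big)\big\|_F\,\mathrm dv+|\underline Z_t^j-\underline Z_t^{j-1}|\,\|\nabla_xe(Z_t^{j-1})\|.$$
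The Itô isometry, (10) and (11) give $\|S_j-S_{j-1}\|_2\lesssim\delta_j$. By (12),
$$\|I_j-I_{j-1}\|_2\lesssim\delta_j.$$
For $j=0$ this bound follows directly from (12) and Lemma B.1.

**Step 4: sampling.** Given $W$, the $2^j$ terms of $\widehat I_j$ are independent. By Lemma B.1, their conditional mean differs from $I_j$ by $\lesssim\zeta\omega$, and their conditional second moment is $\lesssim h^{-4}\int_0^1\mathcal E(Z_t^j)^2\,\mathrm dt$.

The choice of $J$ gives $\zeta\delta/\sqrt2\le\delta_J\le\zeta\delta$. In particular $\zeta\omega\le\sqrt2\,\delta_j$, so $\|\widehat I_j-I_j\|_2\lesssim\delta_j$. Therefore
$$\operatorname{Var}(\widehat I)\lesssim\sum_{j=0}^J2^{j-J}\delta_j^2\lesssim\zeta^2\delta^2.$$
Moreover $\mathbb E\widehat I=\mathbb E\widehat I_J$, so (12) yields
$$\big|\mathbb E\widehat I-\mathbb E\,e(Z')+e(z)\big|\lesssim\zeta\delta.$$
Since $\chi=(\Pi u-V)(Z')-(\Pi u-V)(z)-\widehat I$, this proves the bound on $\mathbb E\chi$. The first two terms of $\chi$ have $L^2$ norm $\lesssim\delta$ by Lemma B.1. Hence $\operatorname{Var}(\chi)\lesssim\delta^2$, which proves the second bound. ∎

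**Proof of Theorem 2.3.** Return to the original coordinates. Let $Z_0=z,Z_1,\dots,Z_{k_*}$ be the endpoints of the slabs. Define $\mathsf K(z,\cdot)$ by choosing $k<k_*$ uniformly, sampling $Z_k$, and applying the kernels $\mathsf M$ and then $\mathsf J$ of that slab. This kernel does not depend on $u$. The average over $k$ of the expected value of $\delta^2$ is
$$\bar\delta^2:=\omega^2+\int|u-V|^2\,\mathrm d\mathsf K(z,\cdot).$$

Telescoping in (5) gives
$$Y^\circ-V(z)=g(x_*)-V(Z_{k_*})-\sum_{k<k_*}\chi_k.$$
By Assumption 1,
$$|g(x_*)-V(Z_{k_*})|\le2c^2\sqrt{1-t_{k_*}}\le\omega.$$
Apply Lemma B.2 conditionally on each $Z_k$, and use Cauchy–Schwarz and $k_*\lesssim1$. This gives $|\mathbb E\sum_k\chi_k|\lesssim\zeta\bar\delta$ and $\|Y^\circ-V(z)\|_2\lesssim\bar\delta$. After averaging $\lceil\zeta^{-2}\rceil$ copies and clipping,
$$\mathbb E|Y_u(z)-V(z)|^2\le2\omega^2+C\big(\Lambda+\log(1/\zeta)\big)^C\zeta^2\bar\delta^2.$$
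Choose $\zeta=\Lambda^{-C_1}$ with a sufficiently large universal $C_1$. The coefficient of $\bar\delta^2$ is then at most $\Lambda^{-2}\le\eta^2$. Since $3\omega^2\le\varepsilon^2$, this proves (2).

One copy at level $j$ needs the Brownian motion at $O(2^j)$ times and costs $\lesssim2^j$. A slab therefore costs $\lesssim2^J$, and the label costs $\lesssim\zeta^{-4}h^{-4}$. This is (3). The same bound covers sampling from $\mathsf K$. ∎

**Proof of Theorem 2.6.** Put $a=\inf_{\mathcal U}\mathcal L_\mu$, $E_m=\mathbb E\,\mathcal L_\mu(u_m)$ and $N_m=\mathbb E|Y_{u_m}(Z)-V(Z)|^2$. Apply the regression guarantee conditionally on $u_m$, and then (4):
$$E_{m+1}\le2\big(A(2a+2N_m)+\varepsilon^2\big)+2N_m\le\tfrac12E_m+4Aa+8A\varepsilon^2.$$
Since $E_0\le1$, we obtain $E_M\le\varepsilon^2+8Aa+16A\varepsilon^2$. Now use $\mathcal L_{\rm Eval}\le2\mathcal L_\mu$. ∎

**Proof of Proposition 2.7.** We use the potential argument of Cesa-Bianchi et al. (1996). Let $a=u_{\theta^{(m)}}(Z_m)-Y_m$ and $a_*=u_{\theta^*}(Z_m)-Y_m$. Then
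$$\|\theta^{(m+1)}-\theta^*\|^2-\|\theta^{(m)}-\theta^*\|^2\le-a(a-a_*)+\tfrac14a^2\le-\tfrac12a^2+a_*^2.$$
Put $D_m=\mathbb E\|\theta^{(m)}-\theta^*\|^2$, $E_m=\mathbb E\,\mathcal L_\mu(u_{\theta^{(m)}})$ and $N_m=\mathbb E|Y_m-V(Z_m)|^2$. We have
$$\mathbb Ea^2\ge E_m/2-N_m,\qquad\mathbb Ea_*^2\le2\mathcal L_\mu(u_{\theta^*})+2N_m.$$
Clipping does not increase the error, so (4) gives $N_m\le E_m/20+\varepsilon^2$. Hence
$$D_{m+1}\le D_m-\tfrac18E_m+\tfrac52\varepsilon_*^2. \tag{13}$$
Summation, convexity and (4) prove part 1.

In part 2, the inequality $\mu\ge\mu_0/2$ gives $E_m\ge\lambda D_m/4-\varepsilon_*^2$. Thus $D_{m+1}\le(1-\lambda/32)D_m+3\varepsilon_*^2$, and $D_M\le\varepsilon^2+96\varepsilon_*^2/\lambda$. Sum (13) from $M$ to $2M-1$ and use $M\ge1/\lambda$. ∎

## C. Regularity of Solutions

We prove Proposition 2.2. For constant elliptic coefficients $b_0,\sigma_0$, let $T_v\varphi(x)=\mathbb E\,\varphi(x+b_0v+\sigma_0W_v)$, with generator $L_0$. Differentiating the Gaussian density gives
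$$\|D_x^kT_v\varphi\|\le\sqrt{k!}\,(c/v)^{k/2}(T_v\varphi^2)^{1/2}$$
in the multilinear operator norm. Also $\partial_vT_v=L_0T_v$, and
$$\|D^kL_0\psi\|\le\tfrac{c^2}2\|D^{k+2}\psi\|+c\|D^{k+1}\psi\|.$$
For $v\le1$ and $m=k+2j$, it follows that
$$\|\partial_v^jD_x^kT_v\varphi\|\le(2c^3m/v)^{m/2}(T_v\varphi^2)^{1/2}. \tag{14}$$

**Parts 1 and 4.** Suppose $s$ is even and all derivatives $\partial_t^jD_x^kV$ with $k+2j=s$ are bounded by $H^s$ on the strip in (1). Taylor expansion, first in time and then in space, leaves a remainder of at most
$$H^s\sum_{j\le s/2}w_t^j\|w_x\|^{s-2j}\le(H|w|)^s.$$
For constant coefficients, $V(\cdot,t')=T_{1-t'}g$ and $1-t'\ge(1-t)/2$. Thus (14) proves part 1.

Under the assumptions of part 4, the SDE can be differentiated $s$ times in its initial value (Krylov, 1980, Chapter 2). Each derivative process solves a linear SDE with coefficients bounded by $c_0$, forced by products of lower derivatives. Induction, Burkholder's inequality and Gronwall's lemma give $\|D_x^kV\|\le C(s,c_0)$ for $k\le s$. Writing $L=\mathcal D-\partial_t$, we have $\partial_t^jV=(-L)^jV$. Each application of $L$ uses two spatial derivatives and contributes a factor $C(s,c_0)c^2$. Hence $H=C(s,c_0)c$ is admissible.

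**Part 3.** We use the classical interior Schauder estimate (Krylov, 1996, Chapters 8 and 9). For bounded, uniformly elliptic coefficients in the parabolic Hölder class $C^{s-2}$, with $s>2$ not an integer, $V$ is a classical solution. On a parabolic cylinder, its rescaled $C^s$ norm is bounded by a constant times its supremum on a larger cylinder.

Apply this on cylinders of radius comparable to $\sqrt{1-t}$. It gives (1) near $z$ for the parabolic Taylor polynomial. Farther away, (1) follows from $|V|\le1$ and the bounds on the Taylor coefficients. Integer $s$ follows from a slightly larger exponent by truncating the polynomial.

**Part 2.** We freeze the coefficients and track the dimension. The Schauder estimate shows that $V$ is a classical solution and that
$$H:=\sup_{z\in\mathcal Z}\Big(\sqrt{1-t}\,\|\nabla_xV(z)\|+(1-t)\|D_x^2V(z)\|_F\Big)$$
is finite. We use only its finiteness.

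Fix $z_0=(x_0,t_0)$ and $\ell\in(0,3/4]$. Put $\rho=\sqrt{1-t_0}$ and $t_1=t_0+\ell\rho^2$. Freeze the coefficients at $z_0$ and set $f=(L-L_0)V$. For $t\in[t_0,t_1]$, Itô's formula gives
$$V(x,t)=T_{t_1-t}V(\cdot,t_1)(x)+\int_t^{t_1}F_v(x,t)\,\mathrm dv,\qquad F_v(x,t):=T_{v-t}f(\cdot,v)(x).$$
On this strip, $|f(z)|\lesssim H\rho^{-2}|z-z_0|$. By (14), for $m=k+2j\le4$ and $t_0\le t<v$,
$$\|\partial_t^jD_x^kF_v(x,t)\|\lesssim H\rho^{-2}(v-t)^{-m/2}\big(\|x-x_0\|+\sqrt{v-t_0}\big). \tag{15}$$

Let $\operatorname{Tay}$ denote the Taylor polynomial at $z_0$ containing the terms with $k+2j\le2$. Define
$$P:=\operatorname{Tay}\big[T_{t_1-t}V(\cdot,t_1)\big]+\int_{t_0}^{t_1}\operatorname{Tay}F_v\,\mathrm dv.$$
The integral converges by (15). Let $z=z_0+w$ with $w_t\ge0$ and $|w|^2\le\ell\rho^2/2$. There are three contributions to $V(z)-P(z)$.

- By (14), the Taylor remainder of the first term is $\lesssim(|w|/(\rho\sqrt\ell))^3$.
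- If $v-t_0\ge2|w|^2$, the remainder of $F_v$ involves only $D_x^3F_v$, $\partial_tD_xF_v$ and $\partial_t^2F_v$. By (15), it is $\lesssim H\rho^{-2}|w|^3/(v-t_0)$.
- On $v-t_0<2|w|^2$, estimate $F_v(z)\mathbf 1_{v>t}$ and $\operatorname{Tay}F_v(z)$ separately by (15). Each integrates to $\lesssim H\rho^{-2}|w|^3$.

Together,
$$|V(z)-P(z)|\lesssim\Big(\frac{|w|}{\rho\sqrt\ell}\Big)^3+\frac{H|w|^3}{\rho^2}\Big(1+\log\frac\rho{|w|}\Big). \tag{16}$$
In particular $P=\operatorname{Tay}V$. Bounding its coefficients by (14) and (15), and taking the supremum over $z_0$, gives
$$H\lesssim\ell^{-1}+H\sqrt\ell.$$
Choose $\ell^{-1}=C(cd)^C$ large enough to absorb the last term. Then $H\lesssim1$.

Now use (16) with $\ell=3/4$ and put $y=|w|/\rho$. For $y\le1/2$,
$$|V-P|\lesssim y^3\big(1+\log(1/y)\big)\le2y^s/(3-s).$$
For $y>1/2$, the coefficient bounds give $|V|+|P|\lesssim y^2\lesssim y^s$. This proves part 2. ∎

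## D. Proof of the Lower Bound

We prove Theorem 2.8. Constants in this appendix may depend on $r$, and $\varepsilon$ is small in terms of $r$ and $A$.

**Linearization.** Write $x=(y,x_6)$ with $y\in\mathbb R^5$, and take $b=(0,\dots,0,k(y))$. For a five-dimensional Brownian motion $W$, put
$$I=\int_0^{1-t}k(y+W_v)\,\mathrm dv,\qquad w(y,t)=\mathbb EI.$$
Then $V=\exp(-\frac{1-t}2)\,\mathbb E\sin(x_6+I)$. The Markov property gives $\mathbb EI^2\le2\|k\|_\infty\|w\|_\infty$. Hence
$$\Big|V-\exp\big(-\tfrac{1-t}2\big)(\sin x_6+w\cos x_6)\Big|\le\|k\|_\infty\|w\|_\infty. \tag{17}$$

**The drifts.** Put $\ell=\log(1/\varepsilon)$. With constants $C_1,C_2\ge1$ fixed below, define $h,\delta,\beta$ by
$$\varepsilon=C_1h^{r+2}\sqrt\ell,\qquad\delta=\beta h^r=C_2A\varepsilon.$$
For small $\varepsilon$, we have $\varepsilon\le h\le1/2$ and $\beta=C_1C_2Ah^2\sqrt\ell\le1/2$.

Take unit cubes $Q_1,\dots,Q_p\subset\mathbb R^5$ whose centers $y_i$ are separated by a large constant. Place $\lfloor1/h\rfloor^5$ disjoint cells of side $h$ in each cube. Fix a nonzero smooth bump $\varphi\ge0$ supported inside the unit cube, with derivatives of orders $0,\dots,r$ bounded by $1$. Let $\varphi_j$ be its rescaled copy in cell $j$.

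Choose $a\in\{\pm1\}^p$ uniformly. Given $a$, choose independent signs $\varsigma_j$ with mean $\beta a_i$ for the cells in $Q_i$. Set
$$k=h^r\sum_j\varsigma_j\varphi_j.$$
This drift satisfies the required derivative bounds.

**The features.** Let $G_j(y,t)=\mathbb E\int_0^{1-t}\varphi_j(y+W_v)\,\mathrm dv$, and let $\psi_i$ be the sum of the $G_j$ over the cells in $Q_i$. The Green function in $\mathbb R^5$ is $C\|y\|^{-3}$, so
$$G_j\le Ch^2\big(1+\operatorname{dist}(y,\text{cell }j)/h\big)^{-3},\qquad\sum_jG_j^2\le Ch^4. \tag{18}$$
Also $\sum_i\psi_i\le1$.

The occupation density of Brownian motion up to time $1$ is bounded below on the centered unit cube. Thus $\psi_i(y_i,0)\ge c_2$ for some $c_2=c_2(r)>0$. Choose the separation of the cubes so that $\sum_{i'\ne i}\psi_{i'}(y_i,0)\le c_2/2$, and put $C_2=20/c_2$. Define
$$\Phi=\exp\big(-\tfrac{1-t}2\big)\big(\sin x_6,\ \psi_1\cos x_6,\ \dots,\ \psi_p\cos x_6\big).$$
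Then $\|\Phi\|\le1$.

**Approximation.** Decompose $w=\delta\sum_ia_i\psi_i+\widetilde w$. By (18) and Hoeffding's inequality, at each point,
$$\mathbb P\big(|\widetilde w|>\lambda h^{r+2}\big)\le2\exp(-\lambda^2/C).$$
The function $h^{-r}\widetilde w$ is a time integral of the heat semigroup applied to a function bounded by $2$. It is therefore $C$-Lipschitz in $(y,t)$. By Chebyshev's inequality, its absolute value is at most $h^2$ at distance at least $4/h$ from all cubes.

The remaining region has an $h^2$-net with at most $Cph^{-17}\le\varepsilon^{-20}$ points. Take $\lambda=C_1\sqrt\ell/4$ and apply a union bound. If $C_1$ is large enough, the event
$$\mathcal G=\{\sup|\widetilde w|\le\varepsilon/2\}$$
has probability at least $31/32$. Let $\mathcal B$ consist of the drifts that occur on $\mathcal G$.

On $\mathcal G$, the right side of (17) is at most $h^r(\delta+\varepsilon)\le\varepsilon/2$. Hence $\sup|V-\theta\cdot\Phi|\le\varepsilon$ for $\theta=(1,\delta a)$, and $\sup|V-\Phi_0|\le\delta+\varepsilon$. Since $\|\theta\|^2=1+p\delta^2$, part 1 holds when $c_1$ is small enough.

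**Information.** Let $\mu_0$ be uniform on the points $z_i=((y_i,0),0)$. On $\mathcal G$,
$$a_iV(z_i)\ge\exp(-\tfrac12)\,\delta c_2/2-\varepsilon\ge4A\varepsilon.$$
Consider an algorithm as in part 2 whose expected number of evaluations is at most $N$ for every $b\in\mathcal B$. Estimate $a_i$ by the sign of $\widehat u(z_i)$. Given $\mathcal G$, the expected fraction of wrong signs is at most $1/16$.

Stop the algorithm if it attempts more than $32N$ evaluations. On $\mathcal G$, this has probability at most $1/32$. Under the full prior, the stopped algorithm therefore has an expected fraction of wrong signs of at most $1/8$.

Fix all signs except $a_i$. Let $\mathbb P_i^\pm$ be the laws of the stopped transcript, including the internal randomness, when $a_i=\pm1$. Any test between these laws has average error at least $(1-\mathrm{TV}(\mathbb P_i^+,\mathbb P_i^-))/2$. So the total variation distance, averaged over $i$ and the other signs, is at least $3/4$.

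An evaluation of $b$ reveals at most one sign $\varsigma_j$. If $N_i$ counts the evaluations in $Q_i$, the chain rule for relative entropy gives
$$\mathrm{KL}(\mathbb P_i^+\,\|\,\mathbb P_i^-)\le\beta\log\frac{1+\beta}{1-\beta}\;\mathbb E_i^+N_i\le3\beta^2\,\mathbb E_i^+N_i.$$
Since $\sum_iN_i\le32N$, the average of $\mathbb E_i^+N_i$ is at most $64N/p$. Pinsker's and Jensen's inequalities now give $(3/4)^2\le96\beta^2N/p$. Finally, $h\le\varepsilon^{1/(r+2)}$, so
$$N\ge\frac{p}{C\beta^2}\ge c_1\,\frac{p\,\varepsilon^{-4/(r+2)}}{\log(1/\varepsilon)}.\qquad∎$$
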